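# Optimal strategies for reject option classifiers under tail risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a reject option may decline to answer. Franc, Prusa and Voracek proved that one strategy, the Bayes classifier with a threshold on its conditional risk, solves the cost-based, the bounded-improvement and the bounded-coverage model for all values of their parameters. Their theorem judges the accepted predictions by the mean loss. We extend it to every law-invariant coherent risk measure.

For the conditional value at risk at level $\alpha\in(0,1]$, we construct one classifier and one uncertainty score whose selective risk is within the factor $2-\alpha$ of the optimum at every coverage. This factor is the best possible for every $\alpha$. If the strategy may not depend on the input distribution, the best factor is $\frac12+\sqrt{1/\alpha-3/4}$, and a plug-in rule attains it. At $\alpha=1$ both results reduce to the original theorem. The best factor valid for all coherent risk measures is $4$, and for the worst-case mean over a set of posteriors it is $e$. The factor $1$ is possible only for the mean and the maximum.

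## 1 Introduction

When errors are expensive, a classifier should be able to withhold a doubtful prediction. Three models specify when to do so. The cost-based model of Chow (1970) charges a fixed price for a rejection. The bounded-improvement model of Pietraszek (2005) maximizes the coverage subject to a bound on the risk of the accepted predictions. The bounded-coverage model minimizes this risk subject to a bound on the coverage.

The main theorem of Franc, Prusa and Voracek (2021) says that one strategy solves all three models. It predicts with the Bayes classifier, ranks the inputs by their conditional risk, and accepts up to a threshold, randomizing on ties. A change of the model or of its parameter therefore moves only the threshold. This is the justification for deploying one classifier with one uncertainty score.

The theorem concerns the mean loss under a known posterior. In ordinal regression or landmark detection, however, rejection is often meant to remove the rare gross errors. A standard criterion for this purpose is the conditional value at risk (CVaR), the mean of the worst $\alpha$-fraction of the losses. The later extensions of the theorem known to us either keep the criteria linear or solve one operating point at a time. They leave open what a single classifier and score can achieve for a nonlinear criterion.

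This article answers that question. Its contributions are the following.

1. For CVaR at level $\alpha$, we construct a strategy that is within the factor $2-\alpha$ of the optimum at all coverages, and hence in all three models. We prove a matching lower bound for every $\alpha$ (Theorem 3).
2. The Bayes strategy depends on the posterior only. Among strategies with this property, we show that the best factor is exactly $\frac12+\sqrt{1/\alpha-3/4}$, and we give a deterministic classifier and score attaining it (Theorem 2).
3. We prove that the mean and the maximum are the only coherent risk measures for which an exactly optimal strategy always exists (Theorem 4).
4. We obtain the factor $4$ for every coherent risk measure, even if the posterior is only known to lie in a set. For the mean loss and a set of posteriors we obtain the factor $e$. Both constants are optimal (Theorem 5).

Each of the first two results contains the theorem of Franc et al. as the case $\alpha=1$. For $\alpha=0.05$, the worst-case factor is $20$ for the Bayes strategy, $4.89$ for our plug-in rule, and $1.95$ for the strategy of Theorem 3.

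Section 2 defines the models and treats CVaR. Section 3 treats general risk measures and sets of posteriors. Section 4 discusses earlier work, and Section 5 concludes. All proofs are in the Appendix.

## 2 Reject Option Models under Tail Risk and Their Optimal Strategies

Inputs $x\in\mathcal X$ have a distribution $\mu$, and labels from a finite set $\mathcal Y$ have a posterior $p(y\mid x)$. A prediction $d$ from a finite set $\mathcal D$ incurs a loss $\ell(y,d)\ge0$. Usually $\mathcal D=\mathcal Y$. The case $|\mathcal D|=1$ describes a *fixed classifier*, for which only the rejection is to be designed.

Let $V$ be the finite set of loss values, and let $P_{x,d}$ be the law of $\ell(y,d)$ given $x$. Every measurable family of laws $P_{x,d}$ on $V$ arises in this way: take $\mathcal Y=V^{\mathcal D}$ and $\ell(y,d)=y_d$, and duplicate predictions if $\mathcal D=\mathcal Y$ is desired. We therefore specify examples by their loss laws. All functions below are measurable.

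A *selective classifier* is a function $\pi\colon\mathcal X\times\mathcal D\to[0,1]$ whose *selection function* $c(x)=\sum_d\pi(x,d)$ is at most $1$. It predicts $d$ with probability $\pi(x,d)$ and rejects with probability $1-c(x)$. Its *coverage* and the law of its accepted losses are
$$
\phi(\pi)=\int c\,d\mu,\qquad Q_\pi=\frac1{\phi(\pi)}\int\sum_d\pi(x,d)\,P_{x,d}\,d\mu .
$$

For a finitely supported law $Q$ and $L\sim Q$, the CVaR at level $\alpha\in(0,1]$ is (Rockafellar and Uryasev, 2002)
$$
C_\alpha(Q)=\min_{t\in\mathbb R}\Big\{t+\frac1\alpha\,\mathbb E(L-t)_+\Big\}. \tag{1}
$$
The minimum is attained at an upper $\alpha$-quantile in the support of $Q$. Taking $W=1$ above this quantile, $W=0$ below it, and a suitable constant on it gives
$$
\alpha\,C_\alpha(Q)=\mathbb E[WL],\qquad 0\le W\le1,\qquad \mathbb EW=\alpha. \tag{2}
$$
In particular, $C_1$ is the mean.

We call a risk measure $\rho$ *coherent* if
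$$
\rho(Q)=\sup_{m\in\mathcal M}\int C_\alpha(Q)\,dm(\alpha) \tag{3}
$$
for a nonempty set $\mathcal M$ of probability measures on $(0,1]$. This covers all law-invariant coherent risk measures in the usual axiomatic sense (Kusuoka, 2001; Jouini et al., 2006). The *selective risk* is $R_S(\pi)=\rho(Q_\pi)$, with $R_S(\pi)=0$ if $\phi(\pi)=0$.

### 2.1 The three models

**Problem 1 (Cost-based model).** Given a reject cost $\varepsilon\ge0$, minimize
$$R_B(\pi)=\phi(\pi)R_S(\pi)+(1-\phi(\pi))\,\varepsilon .$$

**Problem 2 (Bounded-improvement model).** Given a target risk $\lambda>0$, maximize $\phi(\pi)$ subject to $R_S(\pi)\le\lambda$.

**Problem 3 (Bounded-coverage model).** Given a target coverage $\omega\in(0,1]$, minimize $R_S(\pi)$ subject to $\phi(\pi)\ge\omega$.

For $\rho=C_1$ these are the models of Franc et al. Let $R^*(\omega)$ be the infimum in Problem 3. It is nondecreasing in $\omega$. Scaling $\pi$ by a positive constant leaves $Q_\pi$ unchanged, so the infimum may be taken over $\phi(\pi)=\omega$.

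A *strategy* is a classifier $h$ together with a real uncertainty score $s$. Both are functions of $x$ and of a shared independent random seed. The strategy is *deterministic* if they ignore the seed. Given a threshold $\theta\in[-\infty,\infty]$ and $\nu\in[0,1]$, the prediction $h$ is accepted if $s<\theta$, accepted with probability $\nu$ if $s=\theta$, and rejected otherwise.

The selective classifiers obtained in this way are totally ordered, and every coverage occurs. We write $\pi_\omega$ for the one with coverage $\omega$, which is unique up to null sets.

**Definition 1.** Let $\Gamma\ge1$. A strategy is *$\Gamma$-optimal* if its risk-coverage curve satisfies
$$
R_S(\pi_\omega)\le\Gamma\,R^*(\omega)\qquad\text{for all }\omega\in(0,1].
$$

Such a strategy serves all three models. For any selective classifier $\pi$, the choice $\omega=\phi(\pi)$ gives
$$
\phi(\pi_\omega)=\phi(\pi),\qquad R_S(\pi_\omega)\le\Gamma R_S(\pi),\qquad R_B(\pi_\omega)\le\Gamma R_B(\pi).
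$$
Thus thresholding solves Problems 1 and 3 within the factor $\Gamma$, and it reaches the optimal coverage of Problem 2 with risk at most $\Gamma\lambda$. In this language, the theorem of Franc et al. states that the Bayes strategy is $1$-optimal for $\rho=C_1$.

In the rest of this section, $\rho=C_\alpha$.

### 2.2 Optimal solution for one operating point

For $t\ge0$, define the conditional risks of the truncated loss $(\ell-t)_+$ by
$$
r_t(x,d)=\mathbb E_{L\sim P_{x,d}}(L-t)_+,\qquad r_t(x)=\min_d r_t(x,d),
$$
and let $h_t(x)$ attain the minimum. Put
$$
q_t(u)=\inf\{z:\mu(r_t\le z)\ge u\},\qquad
F_t(\omega)=\alpha t\omega+\int_0^\omega q_t(u)\,du,\qquad F=\min_{t\in V}F_t .
$$

**Theorem 1.** *We have $\alpha\omega R^*(\omega)=F(\omega)$. A selective classifier with coverage $\omega$ attains $R^*(\omega)$ if and only if, for some $t\in V$ with $F_t(\omega)=F(\omega)$, it has the following properties almost everywhere:*

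- *it accepts when $r_t(x)<q_t(\omega)$ and rejects when $r_t(x)>q_t(\omega)$;*
- *it uses only predictions minimizing $r_t(x,\cdot)$.*

*Each of Problems 1–3 is solved by thresholding one of the strategies $(h_t,r_t)$, $t\in V$.*

This is a direct consequence of (1). The three models still share a class of optimal solutions. However, $t$ changes with the operating point, and both the predictions and the ranking change with it. A single strategy has to reconcile these solutions.

### 2.3 Strategy constructed from the posterior

For $\beta\in(0,1]$, consider the deterministic strategy
$$
h^\beta(x)\in\operatorname*{argmin}_d C_\beta(P_{x,d}),\qquad s^\beta(x)=\min_d C_\beta(P_{x,d}). \tag{4}
$$
It does not depend on $\mu$. For $\beta=1$ it is the Bayes strategy.

**Theorem 2.** *Let $\Gamma_\alpha=\frac12+\sqrt{\frac1\alpha-\frac34}$.*

*(a) For every $\mu$, strategy (4) is $\Gamma$-optimal with*
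$$
\Gamma=\max\Big\{\frac1\beta,\;1+\beta\,\frac{1-\alpha}\alpha\Big\}.
$$
*For $\beta=1/\Gamma_\alpha$ this factor equals $\Gamma_\alpha$.*

*(b) For every $\Gamma<\Gamma_\alpha$ there are three inputs with a fixed classifier and fixed loss laws such that no strategy, deterministic or not, is $\Gamma$-optimal for all $\mu$.*

The best inner level $\beta$ is close to $\sqrt\alpha$ when $\alpha$ is small. The proof also shows that the two obvious choices, $\beta=1$ and $\beta=\alpha$, both have worst-case factor $1/\alpha$.

### 2.4 Strategy constructed from the joint distribution

Knowledge of $\mu$ reduces the factor to less than $2$. Fix $n$, put $\omega_k=k/n$, and define the *sliced strategy* by the following steps for $k=1,\dots,n$.

1. Let $t_k$ be the smallest minimizer of $F_t(\omega_k)$ over $t\in V$.
2. From the probability mass not yet accepted, take the mass $1/n$ with the smallest values of $r_{t_k}$. Call it slice $k$.
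3. Predict with $h_{t_k}$ on slice $k$. Rank the slice after all earlier slices, and order it internally by $r_{t_k}$.

An atom of $\mu$ may be split between slices by means of the seed. If $\mu$ has no atoms, the slices can be chosen as sets. The strategy is then deterministic, with score $k+r_{t_k}(x)/(1+\max V)$ on slice $k$. For $\alpha=1$ the construction predicts and ranks as the Bayes strategy does.

**Theorem 3.** *Let $\alpha\in(0,1]$.*

*(a) The sliced strategy satisfies*
$$
R_S(\pi_\omega)\le(2-\alpha)\,R^*\big(\lceil n\omega\rceil/n\big)\qquad\text{for all }\omega\in(0,1].
$$
*Moreover, a $(2-\alpha)$-optimal strategy exists for every distribution and loss.*

*(b) For every $\Gamma<2-\alpha$ there is a problem with finitely many inputs and a fixed classifier that has no $\Gamma$-optimal strategy.*

Part (b) shows that the factor is already forced by the need to rank the inputs once. Part (a) shows that committing to one classifier as well costs nothing more in the worst case.

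## 3 General Risk Measures and Uncertain Posteriors

### 3.1 Exactly optimal strategies

A factor larger than $1$ is needed for all but two coherent risk measures.

**Theorem 4.** *Let $\rho$ be coherent. A $1$-optimal strategy exists for every distribution and loss if and only if $\rho$ is the mean or the maximum of the support. For every other $\rho$ there is a counterexample with finitely many inputs and a fixed classifier.*

### 3.2 Universal guarantees

Suppose now that $\mu$ is known but the posterior is only known to belong to a nonempty set $\mathcal P$. Write $Q^p_\pi$ for the law of the accepted losses under $p\in\mathcal P$. In Problems 1–3 and Definition 1 we use
$$
R_S(\pi)=\sup_{p\in\mathcal P}\rho(Q_\pi^p).
$$
No structure is required of $\mathcal P$.

**Theorem 5.**

*(a) A $4$-optimal strategy exists for every coherent $\rho$ and every $\mathcal P$. For every $\Gamma<4$ there are a finite mixture $\rho$ of CVaRs and a finite problem, with one posterior and a fixed classifier, that has no $\Gamma$-optimal strategy.*

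*(b) If $\rho$ is the mean, an $e$-optimal strategy exists for every $\mathcal P$. For every $\Gamma<e$ there is a finite problem with finite $\mathcal P$ that has no $\Gamma$-optimal strategy.*

### 3.3 Exceeding the target coverage

Definition 1 runs a strategy at exactly the target coverage. Its risk-coverage curve need not be monotone, so accepting more can sometimes lower the risk. Call a strategy *weakly $\Gamma$-optimal* if for each $\omega$ there is $\omega'\ge\omega$ with $R_S(\pi_{\omega'})\le\Gamma R^*(\omega)$. All upper bounds above hold for this weaker requirement.

**Theorem 6.** *Both lower bounds of Theorem 5 hold for weak optimality. For $\rho=C_\alpha$ and one posterior, there is a problem in which every weakly $\Gamma$-optimal strategy has $\Gamma\ge2-7\sqrt\alpha$.*

### 3.4 Summary

The table lists the smallest factor $\Gamma$ for which a $\Gamma$-optimal strategy always exists.

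| Criterion | Posterior | Best factor | Reference |
|---|---|---|---|
| mean | known | $1$ | Franc et al. (2021) |
| $C_\alpha$ | known | $2-\alpha$ | Theorem 3 |
| $C_\alpha$, strategy independent of $\mu$ | known | $\frac12+\sqrt{1/\alpha-3/4}$ | Theorem 2 |
| mean | in a set | $e$ | Theorem 5(b) |
| all coherent $\rho$ | known or in a set | $4$ | Theorem 5(a) |

## 4 Related Works

The closest work is Franc, Prusa and Voracek (2021), which builds on Chow (1970) and Pietraszek (2005). Several papers extend its description of optimal solutions.

- Franc, Paplhám and Prusa (2024) add out-of-distribution inputs.
- Charusaie and Samadi (2024) handle finitely many expectation constraints by a generalized Neyman–Pearson lemma.
- Bai and Jin (2026) allow input-dependent rewards.
- Paplhám et al. (2026) constrain selective risk and selective regret together. Their optimal score has a weight that depends on the constraints.
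- Narasimhan et al. (2024) treat the balanced error and more general metrics, and show that Chow's rule can be far from optimal. Their rules have coefficients tuned to the operating point.

These results are of the same kind as Theorem 1. We know of no earlier sharp guarantee for one classifier and score over the whole risk-coverage curve under a nonlinear risk measure. Barreto et al. (2026) threshold a calibrated loss quantile to control large accepted losses, with distribution-free validity as the goal.

For the 0/1 loss and a known posterior, every coherent risk is a nondecreasing function of the error rate, so the Bayes strategy remains optimal. Holland (2024) studies this collapse of criteria. Theorems 2–4 are therefore of interest for graded losses.

Our proofs use ideas from three other areas.

- The telescoping step in Theorem 3 is the "be the leader" argument of online learning (Kalai and Vempala, 2005). The conflict between a constant loss and a rare large loss in our examples resembles the ski rental problem.
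- The constants $4$ and $e$ are those of online bidding, which Chrobak et al. (2008) and Lin et al. (2010) use to build nested solutions of clustering and covering problems. The doubling scheme, its averaging over offsets, and Lemma 5 come from that literature. Theorem 5 adds the reductions between bidding and rejection, in both directions.
- Expectiles are characterized through mixture properties by Weber (2006), Ziegel (2016) and Delbaen et al. (2016). Lemma 3 is a one-sided variant for finitely supported laws. We prove it for completeness and do not claim it as new.

## 5 Conclusions

One classifier and one score serve all three rejection models for every coherent risk measure, up to a factor of at most $4$. For CVaR we determined the factor exactly at each level, both with and without knowledge of the input distribution. The two factors equal $1$ for the mean loss and differ at every other level. Unlabeled data, which are needed only to place the threshold under the mean loss, can thus improve the ranking itself under a tail criterion.

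Our results are at the population level, and we have not analyzed learning from examples. Two constants also remain undetermined. For weak optimality under $C_\alpha$ we only have the interval $[2-7\sqrt\alpha,\,2-\alpha]$. The lower bound $e$ uses several predictions, and the factor for a fixed classifier may be smaller.

## Appendix A. Proofs of theorems from Section 2

We use three properties of a coherent $\rho$, all read off from (1) and (3).

- **(P1)** If $\mathbb E(L-t)_+\le\mathbb E(L'-t)_+$ for all $t$, then $\rho(L)\le\rho(L')$. In particular, $\rho$ respects stochastic order. Also $\rho(aL+b)=a\rho(L)+b$ for $a\ge0$, and $\mathbb EL\le\rho(L)\le\max L$.
- **(P2)** For laws on $[0,\infty)$ and $w\in[0,1]$, we have $\rho(wQ+(1-w)Q')\ge w\rho(Q)$. Indeed, each $C_\alpha$ is concave in the law and nonnegative on such laws.
- **(P3)** $\rho$ is lower semicontinuous on the laws on $V$, since each integral in (3) is continuous by dominated convergence.

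A *chain* is a family $(\pi_\omega)_{\omega\in(0,1]}$ of selective classifiers with $\phi(\pi_\omega)=\omega$ and $\pi_\omega\le\pi_{\omega'}$ almost everywhere for $\omega\le\omega'$. Note that $\|\pi_\omega-\pi_{\omega'}\|_{L^1}=|\omega-\omega'|$. Every strategy defines a chain. The next lemma also covers sets of posteriors.

**Lemma 1.**

*(i) Every chain is defined by a strategy.*

*(ii) The selective classifiers form a weak-star compact subset of $L^\infty(\mu)^{\mathcal D}$, on which $\phi$ is continuous and $R_S$ is lower semicontinuous.*

*(iii) If chains $\pi^n$ satisfy $\limsup_nR_S(\pi^n_\omega)\le\Gamma R^*(\omega)$ for each $\omega$, then a $\Gamma$-optimal strategy exists.*

*Proof.* (i) For rational $\omega$, choose versions of $\pi_\omega$ that are nondecreasing in $\omega$ at every $x$, with $\sum_d\pi_1(x,d)=1$. Define a law of $(h,s)$ on $\mathcal D\times[0,1]$ by
$$
\Pr(h=d,\ s\le\theta\mid x)=\inf_{\omega\in\mathbb Q\cap(\theta,1]}\pi_\omega(x,d)\qquad(0\le\theta<1)
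$$
and $\Pr(h=d\mid x)=\pi_1(x,d)$. Sample from it with the seed. By $L^1$-continuity, the displayed expression equals $\pi_\theta(x,d)$ almost everywhere for each $\theta>0$.

(ii) Compactness follows from the Banach–Alaoglu theorem. The coverage and the finitely many coordinates of $\phi(\pi)Q^p_\pi$ are weak-star continuous. Hence (P3) gives lower semicontinuity where $\phi>0$. Where $\phi=0$, the function $R_S$ takes its least value.

(iii) The chains form a closed subset of a product of compact spaces. So $(\pi^n)$ has a cluster point $\pi$ that is a chain. By (ii), $R_S(\pi_\omega)\le\limsup_nR_S(\pi^n_\omega)$. Now apply (i). ∎

The lower bounds use the law
$$B_\gamma=\frac\gamma H\,\delta_H+\Big(1-\frac\gamma H\Big)\delta_0,\qquad 0<\gamma\le1,\quad H\ge1/\alpha .$$
By (2),
$$
C_\alpha(B_\gamma)=\frac\gamma\alpha,\qquad
C_\alpha\big((1-\alpha)B_\gamma+\alpha\delta_1\big)=1+\gamma\,\frac{1-\alpha}\alpha\Big(1-\frac1H\Big). \tag{5}
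$$

### A.1 Proof of Theorem 1

If $\phi(\pi)=\omega$, then (1) gives
$$
\alpha\omega R_S(\pi)=\min_{t\in V}\Big\{\alpha t\omega+\int\sum_d\pi(x,d)\,r_t(x,d)\,d\mu\Big\}.
$$
Put $z=q_t(\omega)$. Since $\int_0^\omega q_t=\omega z-\int(z-r_t)_+d\mu$, the expression in braces equals
$$
F_t(\omega)+\int\sum_d\pi(x,d)\big(r_t(x,d)-r_t(x)\big)d\mu+\int\big[c\,(r_t-z)_++(1-c)(z-r_t)_+\big]d\mu .
$$
Both integrals are nonnegative. They vanish exactly under the stated conditions, which are met by thresholding $(h_t,r_t)$. This proves the first two claims.

The function $F$ is continuous on $[0,1]$. Hence $F(\omega)/\alpha+(1-\omega)\varepsilon$ has a minimizer, and the set $\{\omega\in[0,1]:F(\omega)\le\alpha\lambda\omega\}$ has a largest element. The optimal classifiers at these two coverages solve Problems 1 and 2, respectively. ∎

### A.2 Proof of Theorem 2

**(a)** Fix $\omega$. Let $(x,L)$ be the input and the loss of strategy (4) at coverage $\omega$, conditioned on acceptance. Take $W$ from (2), and put $w=\mathbb E[W\mid x]$ and $S=s^\beta(x)$.

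Let $t_x\ge0$ attain the minimum in (1) for $C_\beta(P_{x,h^\beta(x)})$. Then $S=t_x+\beta^{-1}\mathbb E[(L-t_x)_+\mid x]$, and therefore
$$
\mathbb E[WL\mid x]\le wt_x+\mathbb E[(L-t_x)_+\mid x]\le\max\{w,\beta\}\,S\le\big(\beta+(1-\beta)w\big)S .
$$
Choose $t\in V$ with $F_t(\omega)=F(\omega)$. We have $S\le t+(S-t)_+$ and $\beta+(1-\beta)w\le1$. Taking expectations gives
$$
\alpha R_S(\pi_\omega)\le\big(\beta+(1-\beta)\alpha\big)t+\mathbb E(S-t)_+ . \tag{6}
$$

By (1), $(s^\beta-t)_+\le r_t/\beta$. Among selection functions of coverage $\omega$, thresholding $s^\beta$ minimizes the integral of every nondecreasing function of $s^\beta$. Comparing it with the selection function that thresholds $r_t$, we get
$$\omega\,\mathbb E(S-t)_+\le\frac1\beta\int_0^\omega q_t .$$
Substitution into (6) yields
$$
R_S(\pi_\omega)\le\Big(1+\beta\,\frac{1-\alpha}\alpha\Big)t+\frac1\beta\cdot\frac1{\alpha\omega}\int_0^\omega q_t .
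$$
Theorem 1 gives $R^*(\omega)=t+\frac1{\alpha\omega}\int_0^\omega q_t$, which proves the bound. Since $\Gamma_\alpha^2-\Gamma_\alpha=(1-\alpha)/\alpha$, both coefficients equal $\Gamma_\alpha$ when $\beta=1/\Gamma_\alpha$.

**(b)** We may assume $\alpha<1$. Let inputs $x_0,x_1,x_2$ have loss laws $\delta_0,\delta_1,B_\gamma$, and suppose that a strategy is $\Gamma$-optimal for all $\mu$.

Choose $(\theta,\nu)$ so that $x_1$ is accepted with probability $c_1=\alpha/2$. Let $c_0$ and $c_2$ be the other two acceptance probabilities. They do not depend on $\mu$. For any positive masses $\mu_0,\mu_1,\mu_2$, this selective classifier is $\pi_\omega$ with $\omega=\sum_i\mu_ic_i$.

*Case 1: $c_2>0$.* Choose the masses so that $\mu_2c_2:\mu_1c_1=(1-\alpha):\alpha$, and let $\mu_0\to0$. Eventually $\omega=\mu_0c_0+\mu_1/2\le\mu_1$, so $R^*(\omega)\le1$. The accepted law tends to $(1-\alpha)B_\gamma+\alpha\delta_1$. By (5),
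$$\Gamma\ge1+\gamma\,\frac{1-\alpha}\alpha\Big(1-\frac1H\Big).$$

*Case 2: $c_2=0$.* Take $\mu_1=\mu_2$ small. If $c_0<1$, then $\omega\le\mu_0$ and $R^*(\omega)=0<R_S(\pi_\omega)$, which is impossible. Hence $c_0=1$.

The selection function $(1,0,\alpha/2)$ has the same coverage as $(c_0,c_1,c_2)=(1,\alpha/2,0)$. Under both, a positive accepted loss has probability at most $\alpha$, so $C_\alpha$ is the mean divided by $\alpha$. Comparing the means gives $\Gamma\ge1/\gamma$.

Taking $\gamma=1/\Gamma_\alpha$ and $H$ large proves (b).

Finally, strategy (4) with $\beta=1$ is in Case 1 for every $\gamma<1$. With $\beta=\alpha$ it is in Case 2 for every $\gamma>\alpha$. Together with (a), this shows that both have worst-case factor $1/\alpha$. ∎

### A.3 Proof of Theorem 3

The lower bound uses the following lemma. Its construction forces a ranking to pass gradually from one kind of input to another.

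**Lemma 2.** *Let $\rho$ be coherent, and let $P,Q$ be finitely supported laws on $[0,\infty)$ with $\rho(P)\le1$ and $\rho(Q)\le1$. Suppose that $\kappa=\rho(wP+(1-w)Q)>1$ for some $w\in(0,1)$. Then for every $\Gamma<\kappa$ there is a finite problem with a fixed classifier and no $\Gamma$-optimal strategy.*

*Proof.* The means $m_P$ and $m_Q$ are positive. Otherwise one law would be $\delta_0$, and (P1) would give $\kappa\le1$. Choose $\eta\in(0,w/4)$ with
$$\kappa\,\frac{1-2\eta/w}{1+\eta}>\Gamma,$$
and let $N$ be a large integer.

For $j=-N,\dots,N$, let the input $x_j$ have mass $\mu_j=\eta^{N-j}/4$ and loss $a_jL$, where $L\sim P$ and $a_j=(1+\eta)^j$. One further input has loss law $Q$ and carries the remaining mass, which exceeds $1/4$. Then
$$
\sum_{i<j}\mu_i\le2\eta\mu_j,\qquad R^*(\omega)\le\min\{1,a_j\}\quad\text{for }\omega\le\mu_j. \tag{7}
$$

Suppose that a strategy is $\Gamma$-optimal. Let $f(\omega)$ be the fraction of the accepted mass of $\pi_\omega$ that comes from the inputs $x_j$. The function $f$ is continuous. Since $\rho$ dominates the mean, (7) gives
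$$
\big(1-f(\mu_{-N})\big)m_Q\le\Gamma a_{-N},\qquad \big(f(\mu_N)-2\eta\big)a_Nm_P\le\Gamma .
$$
For large $N$ it follows that $f(\mu_{-N})>w>f(\mu_N)$. Hence $f(\omega)=w$ for some $j>-N$ and some $\omega\in(\mu_{j-1},\mu_j]$.

At this coverage, the inputs $x_i$ with $i<j-1$ have total mass at most $2\eta\omega$. Put $b=\min\{1,a_{j-1}\}$. The accepted loss stochastically dominates $bL'$, where
$$
L'\sim(w-2\eta)P+(1-w)Q+2\eta\,\delta_0 .
$$
This law contains $wP+(1-w)Q$ as a mixture component of weight $1-2\eta/w$. By (P1) and (P2), $R_S(\pi_\omega)\ge b(1-2\eta/w)\kappa$. On the other hand, (7) gives $R^*(\omega)\le(1+\eta)b$. This contradicts the choice of $\eta$. ∎

**Proof of Theorem 3(a).** Before slice $k$, the accepted mass is $\omega_{k-1}$. The remaining mass on $\{r_{t_k}\le z\}$ is therefore at least $\mu(r_{t_k}\le z)-\omega_{k-1}$. Consequently, for $0\le v\le1/n$, the integral of $r_{t_k}$ over the first mass $v$ of slice $k$ is at most
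$$
\int_{\omega_{k-1}}^{\omega_{k-1}+v}q_{t_k}(u)\,du. \tag{8}
$$

Fix $\omega\in(\omega_{m-1},\omega_m]$ and put $\bar R=R^*(\omega_m)$. Condition on acceptance by $\pi_\omega$. Let $L$ be the loss, and let $T=t_k$ on slice $k$. Since $\alpha t_k\omega_k\le F(\omega_k)$, we have $t_k\le R^*(\omega_k)$, and so
$$
0\le T\le\bar R. \tag{9}
$$

By (8),
$$
\omega\,\mathbb E\big[\alpha T+(L-T)_+\big]\le\sum_{k<m}\big[F_{t_k}(\omega_k)-F_{t_k}(\omega_{k-1})\big]+F_{t_m}(\omega)-F_{t_m}(\omega_{m-1}).
$$
Here $F_{t_k}(\omega_k)=F(\omega_k)$ and $F_{t_k}(\omega_{k-1})\ge F(\omega_{k-1})$. After these substitutions the sum telescopes, so the right side is at most $F_{t_m}(\omega)$. The function $F_{t_m}$ is convex and vanishes at $0$, so $F_{t_m}(\omega)\le(\omega/\omega_m)F(\omega_m)=\alpha\omega\bar R$. Thus
$$
\mathbb E(L-T)_+\le\alpha\bar R-\alpha\,\mathbb ET. \tag{10}
$$

Take $W$ from (2). Using (10), then $\mathbb ET\ge\mathbb E[WT]$, and finally (9), we obtain
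$$
\begin{aligned}
\alpha R_S(\pi_\omega)=\mathbb E[WL]&\le\mathbb E[WT]+\mathbb E(L-T)_+\\
&\le\alpha\bar R+(1-\alpha)\,\mathbb E[WT]\\
&\le\alpha(2-\alpha)\bar R .
\end{aligned}
$$
This is the claimed bound. The function $R^*$ is continuous on $(0,1]$ by Theorem 1. Letting $n\to\infty$ and applying Lemma 1(iii) gives a $(2-\alpha)$-optimal strategy.

**Proof of Theorem 3(b).** We may assume $\alpha<1$. Apply Lemma 2 with $P=B_\alpha$, $Q=\delta_1$ and $w=1-\alpha$. By (5), $C_\alpha(P)=C_\alpha(Q)=1$ and $\kappa=1+(1-\alpha)(1-1/H)$. This exceeds $\Gamma$ for large $H$. ∎

## Appendix B. Proofs of theorems from Section 3

### B.1 Proof of Theorem 4

For $k\in(0,1]$, put $u_\lambda(v)=(v-\lambda)_+-k(\lambda-v)_+$. The function $\lambda\mapsto\mathbb Eu_\lambda(L)$ is continuous and strictly decreasing. Its zero is the *expectile* $e_k(L)$. Note that $e_1$ is the mean.

**Lemma 3.** *Let $\rho$ be coherent, and suppose that the set $\mathcal A$ of finitely supported laws on $\mathbb R$ with $\rho\le0$ is closed under mixtures. Then $\rho$ is the maximum or an expectile $e_k$ with $k\in(0,1]$.*

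*Proof.* Write $m_+(P)$ and $m_-(P)$ for the means of the positive and negative parts under $P$. On $\mathcal A$ we have $m_+\le m_-$ by (P1).

*Claim.* Let $P\in\mathcal A$ have $m_+(P)>0$, and put $k'=m_+(P)/m_-(P)$. Then $\mathcal A$ contains every $Q$ with $m_+(Q)\le k'm_-(Q)$.

To prove the claim, put $m=m_-(Q)$. If $m=0$, then $Q=\delta_0\in\mathcal A$. Otherwise let $Q$ be supported in $[-M,M]$. Let $P'$ be the mixture of the law of $aL$, $L\sim P$, with weight $w=m/(a\,m_-(P))$, and of $\delta_0$ with weight $1-w$. Take $a$ so large that $w\le\min\{1,k'm/M\}$.

Then $P'\in\mathcal A$, $m_-(P')=m$ and $m_+(P')=k'm$. For $t\ge0$,
$$
\begin{aligned}
\mathbb E_{P'}(L-t)_+&\ge(k'm-wt)_+\ge k'm(1-t/M)_+\ge\mathbb E_Q(L-t)_+,\\
\mathbb E_{P'}(-L-t)_+&\ge(m-wt)_+\ge m(1-t/M)_+\ge\mathbb E_Q(-L-t)_+ .
\end{aligned}
$$
Also $\mathbb E_QL\le\mathbb E_{P'}L$ and $(L+t)_+=L+t+(-L-t)_+$. Hence $\mathbb E_Q(L-t)_+\le\mathbb E_{P'}(L-t)_+$ for all real $t$, and (P1) proves the claim.

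Let $k\in[0,1]$ be the supremum of $m_+/m_-$ over the laws in $\mathcal A$ with $m_->0$. The law of $L-\rho(L)$ lies in $\mathcal A$, so it satisfies $m_+\le km_-$. For $k=0$ this gives $\rho(L)=\max L$. For $k>0$ it gives $\rho(L)\ge e_k(L)$.

Conversely, let $k>0$ and $\lambda>e_k(L)$. The law of $L-\lambda$ satisfies $m_+<km_-$, so it lies in $\mathcal A$ by the claim. Thus $\rho(L)\le\lambda$, and $\rho=e_k$. ∎

**Sufficiency.** For the mean, use Theorem 2 with $\alpha=\beta=1$.

For the maximum, let $s(x)=\min_d\max\operatorname{supp}P_{x,d}$, and let $h$ attain this minimum. Every selective classifier of coverage $\omega$ has risk at least $\inf\{z:\mu(s\le z)\ge\omega\}$. Thresholding $(h,s)$ attains this value.

**Necessity.** Suppose that every finite problem with a fixed classifier has a $1$-optimal strategy. Lemma 2, applied after a translation and a scaling, shows that $\mathcal A$ is closed under mixtures. By Lemma 3, it remains to exclude $\rho=e_k$ with $0<k<1$.

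Take three inputs $x_0,x_1,x_2$ of mass $1/3$ with loss laws
$$\delta_0,\qquad\delta_1,\qquad b\,\delta_2+(1-b)\delta_0,\qquad\text{where } b=\frac{3+k}{7+k}\in\Big(\frac37,\frac12\Big).$$
Let $g_\lambda(x)$ be the conditional expectation of $u_\lambda$. For $\lambda\in[0,1]$,
$$
g_\lambda(x_0)=-k\lambda,\qquad g_\lambda(x_1)=1-\lambda,\qquad g_\lambda(x_2)=b(2-\lambda)-(1-b)k\lambda .
$$
The first value is strictly the smallest, and
$$g_\lambda(x_2)-g_\lambda(x_1)=(1-b)(1-k)\big(\lambda-\tfrac14\big).$$

Put $\lambda=R^*(\omega)$. Every selection function of coverage $\omega$ has $\int g_\lambda c\,d\mu\ge0$, with equality for an optimal one. An optimal selection function therefore minimizes this integral.

For $\omega$ slightly above $1/3$ we have $\lambda<1/4$, because nearly all accepted mass can come from $x_0$. So every optimal selection function has $c(x_2)>0$.

For $\omega=2/3$, accepting $x_0$ and $x_1$ shows $\lambda\le1$. Also $\lambda\ge b>1/4$, because $b$ is the least possible mean loss at this coverage. So every optimal selection function has $c(x_2)=0$. No chain meets both requirements. ∎

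### B.2 Proof of Theorem 5

**Lemma 4.** *If selective classifiers satisfy $\pi\le\sum_{i=0}^j\sigma_i$ and $\phi(\sigma_i)\le\phi(\pi)$ for all $i$, then $R_S(\pi)\le\sum_iR_S(\sigma_i)$.*

*Proof.* We may assume that all coverages are positive. Fix a posterior and a level $\alpha$. Let $t_i\ge0$ attain the minimum in (1) for $Q_{\sigma_i}$, and put $t=\sum_it_i$. Since $t\ge t_i$ and $\phi(\sigma_i)\le\phi(\pi)$,
$$
C_\alpha(Q_\pi)\le t+\sum_i\frac{\phi(\sigma_i)}{\alpha\phi(\pi)}\,\mathbb E_{Q_{\sigma_i}}(L-t)_+\le\sum_iC_\alpha(Q_{\sigma_i}).
$$
Integrate over $\alpha$, and take suprema over $\mathcal M$ and $\mathcal P$. ∎

**Upper bounds.** Fix $\delta>0$, $b>1$ and $\xi\in[0,1)$. For $j\ge0$ put $\lambda_j=\delta b^{j+\xi}$. By Lemma 1(ii), Problem 2 with target $\lambda_j$ has a solution $\sigma_j$. Let $c_j$ be its selection function. We have $\phi(\sigma_j)=1$ once $\lambda_j\ge\max V$.

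Build a chain in finitely many phases $i=0,1,\dots$. In phase $i$, let $v$ grow from $0$ to $1$ and raise the selection function to
$$\max\{c_0,\dots,c_{i-1},vc_i\}.$$
Divide the mass newly accepted at $x$ among the predictions in proportion to $\sigma_i(x,\cdot)$. The coverage grows continuously from $0$ to $1$. Let $\pi_\omega$ be the selective classifier at the first moment when it equals $\omega$.

Put $R'=\max\{R^*(\omega),\delta\}$, and let $j$ be the least index with $\lambda_j>R'$. Then $\phi(\sigma_j)\ge\omega$, so $\omega$ is reached in some phase $i\le j$. At that moment
$$\pi_\omega\le\sigma_0+\dots+\sigma_{i-1}+v\sigma_i,$$
and each summand has coverage at most $\omega$. Lemma 4 gives
$$
R_S(\pi_\omega)\le\lambda_0+\dots+\lambda_j\le\frac b{b-1}\lambda_j,\qquad\text{where }\lambda_j=b^UR'\text{ with }U\in(0,1]. \tag{11}
$$

For (a), take $b=2$. Then $R_S(\pi_\omega)\le4R'$. Let $\delta\to0$ and apply Lemma 1(iii).

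For (b), take $b=e$ and average the $n$ chains with $\xi=0,\frac1n,\dots,\frac{n-1}n$. The average is a chain. When $\rho$ is the mean, $R_S$ is a supremum of linear functions at fixed coverage, so it is convex there. Each interval $(\frac{i-1}n,\frac in]$ contains exactly one of the $n$ values of $U$. By (11), the averaged chain has risk at most
$$\frac e{e-1}\,R'\cdot\frac1n\sum_{i=1}^ne^{i/n}\le e^{1+1/n}R'.$$
Take $\delta=1/n$ and apply Lemma 1(iii).

The lower bounds use two facts about online bidding (Chrobak et al., 2008). We include proofs in the form needed here.

**Lemma 5.**

*(i) Let $\Gamma'<4$. For some $n$, there are no sets $A_1\subseteq\dots\subseteq A_n\subseteq\{1,\dots,n\}$ with $\max A_T\ge T$ and $\sum_{j\in A_T}j\le\Gamma'T$ for all $T$.*

*(ii) Let $\Gamma'<e$. For some $n$, there are no numbers $y_j(T)\ge0$, $1\le j,T\le n$, nondecreasing in $T$, with $\sum_{j\ge T}y_j(T)\ge1$ and $\sum_jj\,y_j(T)\le\Gamma'T$ for all $T$.*

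*Proof.* (i) Suppose that such sets exist for all $n$. Each $A_T$ has finitely many possible values, so a diagonal argument gives an infinite sequence with the same properties. Put $b_0=0$, $b_{i+1}=\max A_{b_i+1}$ and $S_i=b_1+\dots+b_i$.

The $b_i$ increase strictly, and $b_1,\dots,b_{i+1}\in A_{b_i+1}$. Fix $\Gamma''\in(\Gamma',4)$. For large $i$,
$$S_{i+1}\le\Gamma'(b_i+1)\le\Gamma''(S_i-S_{i-1}).$$
The ratios $z_i=S_{i+1}/S_i$ then satisfy $z_i\le\Gamma''(1-1/z_{i-1})\le\Gamma''z_{i-1}/4$. They tend to $0$, which contradicts $z_i\ge1$.

(ii) Suppose that such numbers exist. Put $y_j(0)=0$, $z(t,j)=y_j(t)-y_j(t-1)$ and $w_t=\frac1{t^2}+\frac1{et}$. For $t\le j$,
$$\sum_{T=t}^j\frac1T\le\frac1t+\ln\frac jt\le j\,w_t .$$
Multiply the first constraint by $1/T$ and sum over $T$. With $H_n=\sum_{T\le n}1/T$, we get
$$
H_n\le\sum_tw_t\sum_jj\,z(t,j)\le\Gamma'\sum_tw_t\le\Gamma'(2+H_n/e).
$$
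The middle inequality is summation by parts, using the second constraint and the fact that $w_t$ decreases. For large $n$ this is impossible. ∎

We prove both lower bounds for weakly $\Gamma$-optimal strategies. In each case, choose $\Gamma'>\Gamma$ below the respective constant, and take $n$ from Lemma 5.

**Lower bound in (a).** Let the inputs $x_1,\dots,x_n$ have masses $\mu_j$ proportional to $3^j$. Put $\zeta=\mu_1/(2n)$, and let $\eta>0$ be small. The loss law $P_j$ at $x_j$ gives the value $j\eta^{-j}$ with probability $\eta^{2j}$, and $0$ otherwise. Define
$$
\rho=\frac1Z\sum_{i=1}^n\eta^i\,C_{\zeta\eta^{2i}},\qquad Z=\sum_{i=1}^n\eta^i .
$$
Accepting only $x_T$ shows that
$$
ZR^*(\mu_T)\le Z\rho(P_T)=T\sum_i\eta^{i-T}\min\{1,\eta^{2T-2i}/\zeta\}\le T(1+n\eta/\zeta).
$$

Let $A_T$ be the set of those $j$ for which $\pi_{\mu_T}$ accepts mass at least $\zeta$ at $x_j$. These sets are nested. Since $\sum_{j<T}\mu_j<\mu_T/2$, we have $\max A_T\ge T$.

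If $j\in A_T$ and $\omega'\ge\mu_T$, then $Q_{\pi_{\omega'}}$ gives probability at least $\zeta\eta^{2j}$ to the loss $j\eta^{-j}$. The $j$-th term of $Z\rho(Q_{\pi_{\omega'}})$ is then at least $j$. Weak $\Gamma$-optimality therefore implies
$$\sum_{j\in A_T}j\le\Gamma(1+n\eta/\zeta)\,T .$$
For small $\eta$ this contradicts Lemma 5(i).

**Lower bound in (b).** Let the inputs $x_1,\dots,x_n$ have masses $\mu_i$ proportional to $\eta^i$, where $\eta\le1/2$ is small, and let $\mathcal D=\{1,\dots,n\}$. For each map $g\colon\mathcal D\to\{1,\dots,n\}$, let $\mathcal P$ contain a posterior under which prediction $j$ at $x_i$ has the constant loss
$$\frac{j\,\mathbf 1[g(j)=i]+\eta^{-1}\mathbf 1[j<i]}{\mu_i}.$$
Maximizing over $g$ gives
$$
N(\pi):=\phi(\pi)R_S(\pi)=\sum_jj\max_i\pi(x_i,j)+\frac1\eta\sum_{j<i}\pi(x_i,j).
$$
This function is nondecreasing in $\pi$.

Put $\omega_T=\mu_1+\dots+\mu_T$. Then $\omega_T\ge1-\eta$ and $1-\omega_T\le2\eta\mu_T$. Predicting $T$ on $x_1,\dots,x_T$ shows that $R^*(\omega_T)\le T/(1-\eta)$. A weakly $\Gamma$-optimal strategy therefore has $N(\pi_{\omega_T})\le\Gamma T/(1-\eta)$.

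Set $y_j(T)=\max_i\pi_{\omega_T}(x_i,j)$, which is nondecreasing in $T$. The classifier $\pi_{\omega_T}$ accepts $x_T$ with probability at least $1-2\eta$. By the bound on $N$, it uses predictions $j<T$ there with probability at most $2\eta\Gamma n$. Hence
$$
\sum_{j\ge T}y_j(T)\ge1-2\eta(1+\Gamma n),\qquad\sum_jj\,y_j(T)\le\frac{\Gamma T}{1-\eta}.
$$
Dividing $y$ by $1-2\eta(1+\Gamma n)$ contradicts Lemma 5(ii) for small $\eta$. ∎

### B.3 Proof of Theorem 6

The first claim was proved in B.2. For the second, put $m=\sqrt\alpha$. We may assume $m<1/7$.

Let $x_0$ have mass $1-m$ and loss $0$. Let $x_1$ have mass $m$ and two predictions. The first has loss $1/m$ with probability $2\alpha$, and loss $0$ otherwise. The second has loss $1$.

Write $\omega=1-m+um$ with $u\in[0,1]$. Let $a$ and $b$ be the masses that $\pi_\omega$ accepts at $x_1$ with the first and the second prediction. Then $a+b\ge um$. By (2), $\alpha\omega R_S(\pi_\omega)=2ma+\min\{b,\alpha\omega-2\alpha a\}$, so
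$$
R_S(\pi_\omega)\ge\Lambda(\omega):=\frac{2a}m+\min\Big\{\frac b\alpha,\,1-3m\Big\}.
$$
Accepting $x_0$ and using only one of the two predictions at $x_1$ shows that $R^*(\omega)\le\min\{1,2u/(1-m)\}$.

The function $\Lambda$ is nondecreasing along the chain. Weak $\Gamma$-optimality thus implies $\Lambda(\omega)\le\Gamma R^*(\omega)$. In particular, $b=0$ at $u=0$.

If $b\le\alpha$ at $u=1$, then $a\ge m-m^2$ there, and $\Gamma\ge2-2m$. Otherwise, by continuity, $b=\alpha$ at some $u>0$. At that point $\Lambda\ge1+2u-5m$, and
$$
\Gamma\ge(1-m)\,\frac{1+2u-5m}{\min\{1,2u\}}\ge(1-m)(2-5m)\ge2-7m .\qquad\blacksquare
$$

## References

- T. Bai and Y. Jin. Conformal selective prediction with general risk control. arXiv:2603.24704, 2026.
- M. Barreto, M. de Castro, T. R. Ramos, D. Valle and R. Izbicki. LOCUS: A distribution-free loss-quantile score for risk-aware predictions. arXiv:2603.01971, 2026.
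- M.-A. Charusaie and S. Samadi. A unifying post-processing framework for multi-objective learn-to-defer problems. arXiv:2407.12710, 2024.
- C. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16:41–46, 1970.
- M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455–478, 2008.
- F. Delbaen, F. Bellini, V. Bignozzi and J. F. Ziegel. Risk measures with the CxLS property. *Finance and Stochastics*, 20, 2016.
- V. Franc, J. Paplhám and D. Prusa. SCOD: From heuristics to theory. *ECCV*, 2024.
- V. Franc, D. Prusa and V. Voracek. Optimal strategies for reject option classifiers. arXiv:2101.12523, 2021. Also *Journal of Machine Learning Research*, 24, 2023.
- M. J. Holland. Criterion collapse and loss distribution control. arXiv:2402.09802, 2024.
- E. Jouini, W. Schachermayer and N. Touzi. Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics*, 9, 2006.
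- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.
- S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.
- G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39, 2010.
- H. Narasimhan, A. K. Menon, W. Jitkrittum, N. Gupta and S. Kumar. Learning to reject meets long-tail learning. *ICLR*, 2024.
- J. Paplhám, W. Waegeman, E. Hüllermeier and V. Franc. Evaluating epistemic uncertainty: Beyond OOD detection and active learning. arXiv:2607.14817, 2026.
- T. Pietraszek. Optimizing abstaining classifiers using ROC analysis. *ICML*, 2005.
- R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.
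- S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16, 2006.
- J. F. Ziegel. Coherence and elicitability. *Mathematical Finance*, 26, 2016.
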